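# A Spectral 2-Approximation for 2-Correlation-Clustering on Complete Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The simplest spectral heuristic for 2-CorrelationClustering splits the vertices according to their signs in a least eigenvector of the signed Laplacian. We ask how far from optimal this can be on a complete signed graph, and show that its approximation factor is exactly 2. We also bound its additive error, in a way that is asymptotically sharp whenever the eigenvalue is at most half the number of vertices.

A different rounding of the same eigenvector is a 17/10-approximation on complete graphs. No rounding that derives subexponentially many candidates from the eigenvector alone has a factor below 3/2.

On connected weighted graphs with spectral gap $\sigma\le1$, the worst-case factor of the degree-normalised heuristic lies between $2/\sigma$ and $2/\sigma+1$. It tends to 2 as the nontrivial eigenvalues of the underlying random walk tend to zero.

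## 1 Introduction

In Two-Correlation-Clustering (2CC), each edge of a graph states whether its endpoints belong together or apart. We must split the vertices into two clusters so as to contradict as few edges as possible.

### 1.1 The Problem and the Question

An instance is a connected graph $G=(V,E)$ on $n\ge2$ vertices, with a labelling $l:E\to\{-1,+1\}$ and positive edge weights $w$. A clustering $c:V\to\{-1,+1\}$ *violates* the edge $uv$ if $l(uv)\ne c(u)c(v)$. The total weight violated is $\mathrm{cost}(c)$, and its minimum is $\mathrm{cost}^*$. By a *complete graph* we always mean one with unit weights.

Coleman, Saunderson and Wirth [1] proved that their local-search algorithm PASTA-toss is a 2-approximation on complete graphs. Their experiments also include an eigenvector method from [2], called Spectral, for which they give no guarantee. It trailed local search by much less on complete graphs than on sparse ones.

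We ask what the approximation factor of Spectral is, and how much of its error comes from the rounding rather than from the eigenvector.

### 1.2 Related Work

For complete graphs, Bansal *et al.* [3] gave a 3-approximation. Giotis and Guruswami [4] gave an approximation scheme, and Karpinski and Schudy [5] gave one that runs in linear time. On expanders, Guruswami and Sinop [6] obtain factors close to 1 from the Lasserre hierarchy. These methods achieve better factors than any proved here. Our subject is what a single eigenvector achieves.

The signed Laplacian is a standard tool for signed networks [7]. Cesa-Bianchi *et al.* [8] record the lower bound on $\mathrm{cost}^*$ that it gives, and note the absence of guarantees for the corresponding link-prediction heuristic. Trevisan [9] and Kwok *et al.* [10] analyse threshold roundings of the eigenvector through Cheeger-type inequalities.

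The closest result that we know is due to Bandeira, Singer and Spielman [11]. They analyse the rounding studied here, in the wider setting of connection graphs, and their bound gives a factor of $44/\sigma$. Here $\sigma$ is the spectral gap of the underlying unsigned graph.

The same clustering arises in social balance theory. Marvel *et al.* [12] show that, generically, the two factions formed by the dynamics $\dot X=X^2$ are given by the signs of the top eigenvector of the initial matrix.

### 1.3 Results

Let $\theta$ be the least eigenvalue of the signed Laplacian of a complete graph, and let $c$ be the output of Spectral. We prove that

$$\frac{n\theta}{4}\le \mathrm{cost}^*\le \mathrm{cost}(c)\le\frac{n\theta}{2},$$

where only the last inequality is new. If $\theta\le n/3$, then also $\mathrm{cost}(c)\le \mathrm{cost}^*+\theta^2/4$. Both upper bounds are asymptotically attained, as is the factor 2.

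A second rounding, Spectral-toss, has factor at most $17/10$ on complete graphs. This is below the guarantee that [1] proves for PASTA-toss.

On general graphs we reduce $44/\sigma$ to $1+2/\sigma$, and show that the coefficient 2 is optimal for weighted graphs. If the nontrivial eigenvalues of the random walk have absolute value at most $\gamma\le1/4$, the factor is at most $2+12\gamma$.

### 1.4 Layout of the Paper

Section 2 defines the algorithms. Sections 3 and 4 analyse Spectral and Spectral-toss on complete graphs, and Section 5 treats general graphs. Section 6 contains the lower bounds.

## 2 Spectral Algorithms for 2CC

### 2.1 The Eigenvalue Bound

Let $d(v)$ be the weighted degree of $v$, and let $\Omega=\sum_v d(v)$. For functions on $V$, write

$$\mathbb E g=\frac1\Omega\sum_v d(v)g(v),\qquad \langle g,h\rangle=\mathbb E(gh),\qquad \|g\|^2=\langle g,g\rangle .$$

The unsigned and signed walk operators are

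$$(Pg)(u)=\frac1{d(u)}\sum_v w(uv)g(v),\qquad (Ag)(u)=\frac1{d(u)}\sum_v w(uv)l(uv)g(v).$$

Both are self-adjoint with norm at most 1, and $|Ag|\le P|g|$ pointwise. Put $Q(g,h)=\langle g,Ah\rangle$ and $Q(g)=Q(g,g)$.

Let $\lambda$ be the largest eigenvalue of $A$, and let $\delta=1-\lambda$. Since $A$ is nonzero and has non-negative trace, $\lambda>0$. Every clustering has norm 1, so

$$\mathrm{cost}(c)=\frac{\Omega}{4}\bigl(1-Q(c)\bigr)\ge\frac{\Omega\delta}{4}. \tag{1}$$

On a complete graph it is convenient to add a positive loop at each vertex, counted once in the degree. This changes neither the costs nor the eigenvectors and their order. Then $\Omega=n^2$ and $A=M/n$, where $M$ is the matrix of labels with ones on the diagonal. The signed Laplacian is $nI-M$, so $\theta=n\delta$. As $P$ is now the averaging operator,

$$|Q(g,h)|\le \mathbb E|g|\cdot\mathbb E|h|\qquad\text{on complete graphs.} \tag{2}$$

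### 2.2 The Spectral Algorithm

We study the following version of Spectral.

> Take an eigenvector $f$ of $A$ with eigenvalue $\lambda$. Set $c(v)=+1$ if $f(v)>0$ and $c(v)=-1$ if $f(v)<0$. Place the remaining vertices arbitrarily.

We assume that the eigenvector is exact. Our upper bounds hold for every choice of $f$ and every placement of its zeros.

### 2.3 The Spectral-toss Algorithm

Spectral ignores the magnitudes of the entries of $f$. On complete graphs, Spectral-toss uses them as follows.

> Let $c$ be the output of Spectral, and scale $f$ by a positive factor so that $\mathbb E|f|=\lambda$. Start from the fractional clustering $p=(c+f)/2$. Visit each vertex $v$ once, resetting $p(v)$ to the sign of $\sum_{u\ne v}l(uv)p(u)$, with ties broken arbitrarily. Return the cheaper of $p$ and $c$.

Passing from a relaxation to a fractional clustering is a familiar idea; see Feige and Langberg [13] and, for signed networks, Bonchi *et al.* [14]. The particular point $(c+f)/2$ is chosen to cancel a term in Lemma 3.

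## 3 Spectral is a 2-approximation

The analysis rests on a scaling of the eigenvector that puts all its entries in $[0,1]$ while fixing its mean. First we remove the signs.

### 3.1 Switching

The analysis in [1] uses switching [15] to make the optimum trivial. We use it to make the algorithm's output trivial.

**Lemma 1** *In analysing either algorithm, we may assume that $f\ge0$ and that Spectral returns the constant clustering $\mathbf 1$.*

*Proof.* Let $c$ be the output of Spectral, and set $l'(uv)=c(u)l(uv)c(v)$. The new signed operator is $CAC$, where $C$ is multiplication by $c$. It has the same spectrum as $A$, and the eigenvector $f$ becomes $Cf=|f|$. Any function $z$ has the same value of $Q$ under $l$ as $Cz$ has under $l'$. Finally, $Cc=\mathbf 1$. □

From now on we make this assumption. Unless stated otherwise, we scale $f$ so that $\mathbb E f=\lambda$.

### 3.2 Scaling the Eigenvector

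For the rest of this section the graph is complete, and $h=\mathbf 1-f$.

**Lemma 2** *We have $0\le f\le 1$. Hence $h\ge0$ and $\mathbb E h=\delta$.*

*Proof.* For every vertex $v$, $\lambda f(v)=(Af)(v)\le\mathbb E f=\lambda$. □

Next we evaluate $Q$ along the segment from $f$ to $\mathbf 1$.

**Lemma 3** *For $0\le t\le1$,*

$$Q(f+th)\ \ge\ \lambda^2+(2t-1)\lambda\langle f,h\rangle-t^2\delta^2 .$$

*Proof.* The eigenvalue equation gives $Q(f,h)=\lambda\langle f,h\rangle$ and

$$Q(f)=\lambda\langle f,\mathbf 1-h\rangle=\lambda^2-\lambda\langle f,h\rangle .$$

By (2) and Lemma 2, $Q(h)\ge-\delta^2$. Now expand $Q(f+th)=Q(f)+2tQ(f,h)+t^2Q(h)$. □

### 3.3 Proof that Spectral is a 2-approximation

**Theorem 1** *On a complete graph, Spectral returns a clustering of cost at most $n\theta/2\le2\,\mathrm{cost}^*$.*

*Proof.* Take $t=1$ in Lemma 3. Since $\langle f,h\rangle\ge0$,

$$Q(\mathbf 1)\ge\lambda^2-\delta^2=1-2\delta .$$

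By (1), $\mathrm{cost}(\mathbf 1)\le n^2\delta/2=n\theta/2$, while $\mathrm{cost}^*\ge n\theta/4$. □

### 3.4 The Additive Error

Theorem 1 compares the output with the eigenvalue. When $\theta$ is small, a direct comparison with the optimum says much more.

**Theorem 2** *On a complete graph, the clustering $c$ returned by Spectral satisfies*

$$\mathrm{cost}(c)-\mathrm{cost}^*\le\tfrac14\max\bigl\{\theta^2,\ n^2-2(n-\theta)^2\bigr\}.$$

*The maximum equals $\theta^2$ when $\theta\le n/3$.*

*Proof.* Let $c^*$ be an optimal clustering, with clusters $S$ and $T$. Write $g_S$ for the function equal to $g$ on $S$ and zero elsewhere. Name the clusters so that $m=\mathbb E f_S\le\lambda/2$. We have

$$Q(c^*)-Q(\mathbf 1)=-4Q(\mathbf 1_S,\mathbf 1_T). \tag{3}$$

Since $\mathbf 1=f+h$,

$$Q(\mathbf 1_S,\mathbf 1_T)=Q(\mathbf 1_S,f_T)+Q(f_S,h_T)+Q(h_S,h_T).$$

For the first term we use the eigenvalue equation and then (2):

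$$Q(\mathbf 1_S,f_T)=\lambda m-Q(\mathbf 1_S,f_S)\ge\lambda m-m\,(m+\mathbb E h_S).$$

By (2), the second term is at least $-m\,\mathbb E h_T$. The third is at least $-\mathbb E h_S\cdot\mathbb E h_T\ge-\delta^2/4$. Adding the three bounds gives

$$Q(\mathbf 1_S,\mathbf 1_T)\ge m(\lambda-\delta-m)-\delta^2/4 .$$

The right side is concave in $m$, so its minimum on $[0,\lambda/2]$ occurs at an endpoint. With (3), this yields

$$Q(c^*)-Q(\mathbf 1)\le\delta^2+\max\{0,\ 2\lambda\delta-\lambda^2\}=\max\{\delta^2,\ 1-2\lambda^2\}. \tag{4}$$

Multiply by $n^2/4$. Finally, $2\lambda\delta\le\lambda^2$ exactly when $\delta\le1/3$. □

Combining this with $\theta\le4\,\mathrm{cost}^*/n$ shows that Spectral is nearly optimal on nearly balanced graphs.

**Corollary 1** *On a complete graph with $\mathrm{cost}^*\le n^2/12$, Spectral has cost at most $(1+4\,\mathrm{cost}^*/n^2)\,\mathrm{cost}^*$.*

## 4 Spectral-toss is a 17/10-approximation

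By Theorem 2, Spectral does well when $\lambda$ is large. The fractional start covers the remaining range.

**Lemma 4** *The sweep in Spectral-toss ends at a clustering of cost at most $\frac{5+3\lambda}{4}\,\mathrm{cost}^*$.*

*Proof.* The starting point is $p=f+h/2$, whose entries lie in $[0,1]$. At $t=1/2$ the middle term of Lemma 3 vanishes, so $Q(p)\ge\lambda^2-\delta^2/4$.

As a function of one coordinate $p(v)$, the quantity $Q(p)$ is an affine function plus $p(v)^2/n^2$. The reset maximises both parts over $[-1,1]$, so $Q$ never decreases during the sweep. At the end,

$$1-Q(p)\le1-\lambda^2+\frac{\delta^2}{4}=\delta\cdot\frac{5+3\lambda}{4}.$$

Now apply (1). □

**Theorem 3** *Spectral-toss is a $17/10$-approximation on complete graphs.*

*Proof.* If $\lambda\le3/5$, this follows from Lemma 4. If $\lambda\ge3/5$, then $\delta^2\le\frac25\delta$, and

$$\tfrac7{10}\delta-(1-2\lambda^2)=\bigl(\lambda-\tfrac35\bigr)\bigl(2\lambda+\tfrac12\bigr)\ge0 .$$

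So (4) and (1) give $\mathrm{cost}(c)-\mathrm{cost}^*\le\frac7{10}\cdot\frac{n^2\delta}{4}\le\frac7{10}\mathrm{cost}^*$. □

The sweep can be replaced by setting each vertex independently to $\pm1$ with mean $p(v)$. The expected value of $Q$ is then at least $Q(p)$, so Theorem 3 holds in expectation. This version constructs both of its candidates from $\lambda$ and $f$ alone.

## 5 General Graphs

Let $1-\sigma$ be the second largest eigenvalue of $P$. Let $\gamma$ be the largest absolute value of an eigenvalue of $P$ on the functions of mean zero. Both depend only on the underlying unsigned graph.

### 5.1 Dependence on the Spectral Gap

Our first bound uses the standard observation that discarding signs can only increase the quadratic form of a non-negative function.

**Theorem 4** *On every connected weighted graph, Spectral is a $(1+2/\sigma)$-approximation.*

*Proof.* For this proof, scale $f\ge0$ to have norm 1, and put $m=\mathbb E f$. Then

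$$\lambda=\langle f,Af\rangle\le\langle f,Pf\rangle\le1-\sigma(1-m^2),$$

so $1-m^2\le\delta/\sigma$. Write $\mathbf 1=mf+r$, where $r$ is orthogonal to $f$ and $\|r\|^2=1-m^2$. Since $f$ is an eigenvector and $\|I-A\|\le2$,

$$1-Q(\mathbf 1)=\delta m^2+\langle r,(I-A)r\rangle\le\delta+2\delta/\sigma .$$

Now apply (1). □

### 5.2 Expanders

As $\gamma\to0$, the bound in Theorem 4 tends to 3. To recover the factor 2, we need a substitute for Lemma 2. We return to the scaling $\mathbb E f=\lambda$, and write $x_+=\max\{x,0\}$. We will use the mixing inequality

$$\langle g,Ph\rangle\le\mathbb E g\cdot\mathbb E h+\gamma\|g\|\,\|h\| . \tag{5}$$

**Lemma 5** *If $\lambda>2\gamma$, then $\|\mathbf 1-f\|^2\le2\delta$ and $\mathbb E(f-1)_+\le\gamma\sqrt{2\delta}$.*

*Proof.* Let $\tau=\|f-\lambda\|^2$ be the variance of $f$. We have

$$\lambda(\lambda^2+\tau)=\langle f,Af\rangle\le\langle f,Pf\rangle\le\lambda^2+\gamma\tau .$$

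Hence $(\lambda-\gamma)\tau\le\lambda^2\delta$, and so $\tau\le2\lambda\delta$. It follows that $\|\mathbf 1-f\|^2=\delta^2+\tau\le2\delta$.

Let $k=(f-1)_+$. From $\lambda f\le Pf$ we get $\lambda k\le|Pf-\lambda|$. Therefore

$$\|k\|\le\gamma\sqrt\tau/\lambda\le\gamma\sqrt{2\delta/\lambda}.$$

By Markov's inequality, the support of $k$ has measure at most $\lambda$. Cauchy–Schwarz now gives $\mathbb E k\le\sqrt\lambda\,\|k\|\le\gamma\sqrt{2\delta}$. □

**Theorem 5** *Suppose that $\gamma\le1/4$. The cost of Spectral is at most $(2+12\gamma)\,\mathrm{cost}^*$. It is also at most $(1+O(\delta+\gamma))\,\mathrm{cost}^*$, with an absolute implied constant.*

*Proof.* Let $\beta=2\,\mathrm{cost}(\mathbf 1)/\Omega$ and $\beta^*=2\,\mathrm{cost}^*/\Omega$. By (1), $\beta^*\ge\delta/2$.

If $\lambda\le2\gamma$, then $\beta\le1\le\delta/(1-2\gamma)\le(1+4\gamma)\delta$. This proves the first claim, and the second follows because $\delta\ge1/2$. So assume that $\lambda>2\gamma$.

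Let $B=(P-A)/2$. This operator is self-adjoint, its entries lie between zero and those of $P$, and $\beta=\langle\mathbf 1,B\mathbf 1\rangle$. Put $h=(1-f)_+$ and $\kappa=\mathbb E(f-1)_+$, so that $\mathbb E h=\delta+\kappa$.

For all vertices $u$ and $v$ we have $1\le f(u)+f(v)+h(u)h(v)$. Summing this against $B$ gives

$$\beta\le2\langle\mathbf 1,Bf\rangle+\langle h,Ph\rangle .$$

The first term equals $\mathbb E(Pf-Af)=\lambda\delta$. By (5) and Lemma 5,

$$\beta\le\lambda\delta+(\delta+\kappa)^2+2\gamma\delta=\delta+2\delta\kappa+\kappa^2+2\gamma\delta\le(1+6\gamma)\delta .$$

This proves the first claim.

For the second, let $S$ and $T$ be the clusters of an optimum, with $s=\mathbb E\mathbf 1_S\le1/2$. Each edge between $S$ and $T$ is violated by either $\mathbf 1$ or the optimum. Hence

$$\tfrac34s\le2(1-\gamma)s(1-s)\le2\langle\mathbf 1_S,P\mathbf 1_T\rangle\le\beta+\beta^*\le5\delta,$$

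and so $s\le7\delta$.

Put $r=\mathbf 1_T-f=(\mathbf 1-f)-\mathbf 1_S$. By Lemma 5,

$$\mathbb E|r|\le\delta+2\kappa+s\le8\delta+3\gamma,\qquad \|r\|\le\sqrt{2\delta}+\sqrt{7\delta}.$$

Identity (3) holds on every graph, and $Q(\mathbf 1_S,f)=\lambda\langle\mathbf 1_S,f\rangle\ge0$. Using (5) once more,

$$\beta-\beta^*=-2Q(\mathbf 1_S,\mathbf 1_T)\le2\langle\mathbf 1_S,P|r|\rangle\le2s\,\mathbb E|r|+2\gamma\sqrt s\,\|r\|=O(\delta^2+\gamma\delta).$$

The claim follows from $\beta^*\ge\delta/2$. □

### 5.3 Connection Graphs

In the setting of [11], each label $l(uv)=l(vu)^{-1}$ is an orthogonal matrix, and we may equally allow unitary matrices. A solution assigns a unit vector $c(v)$ to each vertex, at cost

$$\tfrac14\sum_{uv\in E}w(uv)\,|c(u)-l(uv)c(v)|^2 .$$

Spectral returns $c(v)=f(v)/|f(v)|$, choosing any unit vector where $f(v)=0$. Labels that are complex numbers of modulus 1 give angular synchronisation [16].

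**Corollary 2** *For connection graphs, Spectral has factor at most 2 on complete graphs, $1+2/\sigma$ on connected graphs, and $2+12\gamma$ when $\gamma\le1/4$.*

*Proof.* The bound $\mathrm{cost}^*\ge\Omega\delta/4$ is unchanged. Change basis at each vertex so that every $c(v)$ is the first basis vector. Let $A'$ be the scalar operator whose labels are $\mathrm{Re}\,l(uv)_{11}\in[-1,1]$.

The first coordinate of the eigenvalue equation gives $A'|f|=\lambda|f|$, and the cost of $c$ is $\Omega(1-\langle\mathbf 1,A'\mathbf 1\rangle)/4$. The proofs of the three bounds use only this eigenvalue equation and the fact that the labels lie in $[-1,1]$. They therefore apply to $A'$. □

## 6 Tight Examples

One family of graphs supplies all our lower bounds for Spectral. It does not rely on unlucky tie-breaking.

### 6.1 The Construction

**Definition 1** *Let $1\le b\le a-1$ and $W\ge1$. The graph $G(a,b,W)$ has blocks $X_1,X_2$ of size $a$, blocks $Z_1,Z_2$ of size $b$, and one further vertex $o$. Write $X=X_1\cup X_2$ and $Z=Z_1\cup Z_2$. All pairs of distinct vertices are adjacent.*

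- *The negative edges are those inside $Z$, those between $X_1$ and $Z_2$, and those between $X_2$ and $Z_1$.*
- *Edges inside $X_1$, inside $X_2$, and between $Z_1$ and $Z_2$ have weight $W$. All others have weight 1.*

**Lemma 6** *On $G(a,b,W)$, the eigenvalue $\lambda$ is simple and has a strictly positive eigenvector.*

*Proof.* We work without loops. The degrees in $X$ and $Z$ are

$$d_X=W(a-1)+a+2b+1,\qquad d_Z=Wb+b+2a .$$

Put $\nu=(W(a-1)+a)/d_X$. Since $b\le a-1$,

$$\frac{\nu}{1-\nu}=\frac{W(a-1)+a}{2b+1}\ge\frac{Wb+b+1}{2a-1},\quad\text{and hence}\quad \nu\ge\frac{Wb+b+1}{d_Z}. \tag{6}$$

The functions on $V$ split into three invariant subspaces.

The first consists of the functions that are constant on $X$ and constant on $Z$. Here the contributions between $X$ and $Z$ cancel. So $A+I$ acts as a non-negative $3\times3$ matrix, which is irreducible through $o$ and has $\nu+1$ on its diagonal. By Perron–Frobenius, the largest eigenvalue of $A$ on this subspace is simple, exceeds $\nu$, and has a positive eigenvector.

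The second consists of the functions with values $x,-x,z,-z,0$ on $X_1,X_2,Z_1,Z_2,o$. Here $A$ acts as

$$(x,z)\mapsto\Bigl(\frac{(W(a-1)-a)x+2bz}{d_X},\ \frac{2ax+(Wb-b+1)z}{d_Z}\Bigr).$$

The off-diagonal coefficients are positive. By (6), the image of $(b,a)$ is at most $\nu(b,a)$ in each coordinate. Perron–Frobenius, applied to $A+I$, shows that both eigenvalues are at most $\nu$.

The third consists of the functions that sum to zero on each block and vanish at $o$. Its eigenvalues are among $-W/d_X$ and $1/d_Z$, both of which are below $\nu$. □

### 6.2 Lower Bounds for Spectral

**Theorem 6** *The following hold on instances where $\lambda$ is simple and its eigenvector has no zero entry.*

1. *There are complete graphs on which the ratio of Spectral's cost to $\mathrm{cost}^*$ tends to 2.*
2. *For each $\delta_0\in(0,1/2]$, there are complete graphs with $n\to\infty$ and $\theta/n\to\delta_0$ on which the bound $n\theta/2$ of Theorem 1 and the bound of Theorem 2 are both attained up to $O(n)$.*
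3. *For each $\sigma_0\in(0,1]$, there are weighted graphs with $\sigma\to\sigma_0$ and $\gamma\to1-\sigma_0$ on which the ratio is at least $2/\sigma_0-o(1)$.*

*Proof.* By Lemma 6, Spectral puts all of $G(a,b,W)$ in one cluster, at cost

$$Wb^2+b(b-1)+2ab .$$

Separating $X_2\cup Z_2$ from the rest costs only $a^2+b^2+a$. With $b=a-1$ and $a\to\infty$, the ratio is therefore at least $(W+3)/2-o(1)$. Taking $W=1$, together with Theorem 1, proves part 1.

In the same limit, the eigenvalues of $P$ that are not $o(1)$ converge to eigenvalues of

$$\frac1{W+3}\begin{pmatrix}W&1&1&1\\1&W&1&1\\1&1&1&W\\1&1&W&1\end{pmatrix}.$$

These are $1$, then $\frac{W-1}{W+3}$ twice, and $-\frac{W-1}{W+3}$. So $\sigma\to4/(W+3)$ and $\gamma\to(W-1)/(W+3)$. Choosing $W=4/\sigma_0-3$ proves part 3.

For part 2, take $W=1$ and $2b/n\to\delta_0$. Spectral's cost is $b(n-2)$, so Theorem 1 gives $\theta\ge2b-1$. The Rayleigh quotient of the indicator of $X\cup\{o\}$ gives $\theta\le2b$. Thus the cost is $n\theta/2-O(n)$.

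Separating $Z_2$ from the rest costs $b^2+2ab$. This improves on Spectral by

$$b^2-b=\theta^2/4-O(n).$$

Separating $X_2\cup Z_2$ improves on Spectral by

$$b^2+2ab-a^2-a-b=\tfrac14\bigl(n^2-2(n-\theta)^2\bigr)-O(n).$$

One of these two matches the maximum in Theorem 2. □

### 6.3 A Lower Bound for Every Rounding

An *eigenvector rounding* receives only $\lambda$ and $f$, and produces a list of $2^{o(n)}$ clusterings, possibly at random. The cheapest clustering on the list is returned. Examples include Spectral, the family of all threshold cuts, and the randomised version of Spectral-toss.

**Theorem 7** *No eigenvector rounding has expected approximation factor below $3/2$ on complete graphs.*

*Proof.* Take $G(a,a-2,1)$ with $a\ge3$, and delete $o$. Thus $b=a-2$ and $n=4a-4$.

On the three subspaces used in Lemma 6, the eigenvalues of $M$ are among

$$2a,\quad 2-2b,\quad 1\pm\sqrt{1+4ab},\quad 0,\quad 2 .$$

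The largest is $2a$. It is simple, with eigenvector $\mathbf 1_X$.

Now switch the labelling at a uniformly random subset of $Z$. The eigenvalue and the eigenvector do not change, so the list is independent of this subset. Also $\mathrm{cost}^*\le a^2+b^2=(1/8+o(1))n^2$.

Fix a clustering on the list. Its cost equals that of a clustering $z$ of the unswitched graph whose entries on $Z$ are independent random signs. Let $\xi_i$ and $\zeta_i$ be the sums of $z$ over $X_i$ and $Z_i$. Then

$$z^{\mathsf T}Mz=(\xi_1+\xi_2)^2+2(\xi_1-\xi_2)(\zeta_1-\zeta_2)-(\zeta_1+\zeta_2)^2+4b\le4a^2+4a|\zeta_1-\zeta_2|+4b .$$

Fix $\varepsilon>0$. By Hoeffding's inequality, $|\zeta_1-\zeta_2|\le\varepsilon n$ except with probability $2e^{-\varepsilon^2n}$. A union bound shows that, with probability $1-o(1)$, every clustering on the list has cost

$$\tfrac14\bigl(n^2-z^{\mathsf T}Mz\bigr)\ge\bigl(\tfrac3{16}-\tfrac\varepsilon4-o(1)\bigr)n^2 .$$

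Averaging over the subset, some fixed switching forces an expected ratio of at least $3/2-2\varepsilon-o(1)$. Since $\varepsilon$ was arbitrary, the result follows. □

## 7 Conclusions

On complete graphs, the signs of one eigenvector give a 2-approximation for 2CC, and the factor 2 is exact. Part of this loss comes from the rounding, since using the magnitudes as well gives $17/10$. A factor of $3/2$ is inherent in the eigenvector. On general weighted graphs, the spectral gap determines the worst-case factor to within an additive 1.

### 7.1 Further Work

We have not determined the best factor of an eigenvector rounding on complete graphs; Theorems 3 and 7 place it in $[3/2,17/10]$. Theorem 7 does not apply to methods that consult the labels while rounding, so the factor of Spectral followed by full local search is also open. Finally, Theorem 2 is shown to be sharp only for $\theta\le n/2$, and it would be interesting to find the largest additive error beyond that point.
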